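# The oracle property in semiparametric regression for longitudinal data with heavy tails and corrupted subjects

Claude

*Autonomous unpublished manuscript*

**Abstract** We study variable selection in varying coefficient partially linear models for longitudinal data. The covariate–error products need only a bounded moment of order $\kappa\in(1,2]$, and an adversary may replace the records of $n_0$ of the $n$ subjects. We assume a bounded number of active covariates, smoothness $r\ge2$, noninformative visit times with bounded counts or a pair-intensity bound, and covariates with bounded fourth moments and nondegenerate sparse eigenvalues. The numbers $p,q$ of candidate covariates and the visit rate $m$ may diverge, and the dependence within a subject is arbitrary. Put $\nu=1-1/\kappa$, and let $D=n_0+\log\{(p+q)/\delta\}$ be at most a small multiple of $n$. A spectral filter, tuned with the model constants, recovers the model with probability $1-\delta$ once the nonzero constant and varying coefficients exceed multiples of $(D/n)^\nu$ and $(D/n)^\nu+\{\sqrt D/(nm)\}^{2r\nu/(2r+\nu)}$, respectively. These thresholds are minimax optimal up to constants when $\log(2p)\asymp\log(2q)$. The estimators computed on the true model attain the minimax rates. For $\kappa=2$ and bounded $n_0$, the oracle normal limit holds under Lindeberg-type conditions.

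**Keywords** Semiparametric regression model · Longitudinal data · Variable selection · Heavy tails · Adversarial contamination

## 1 Introduction

A response that is followed over time may depend on some covariates through effects that change, and on others through effects that do not. The varying coefficient partially linear model expresses this as

$$Y(t)=X(t)^T\theta(t)+Z(t)^T\beta+\epsilon(t),\qquad t\in[0,1],\tag{1}$$

with $p$ unknown functions $\theta_k$ and $q$ unknown constants $\beta_l$. Zhao and Xue (2012) established the oracle property of a partial group SCAD estimator in this model. It estimates $\theta$ at the rate $n^{-r/(2r+1)}$, removes the inactive covariates, and estimates $\beta$ with the same normal limit as if the true submodel were known. They take $p$ and $q$ fixed and the number of visits bounded, and pose the removal of these two restrictions as open problems. Of the errors they ask only a finite variance.

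Later work has reached high dimensions by assuming light tails. Cheng et al. (2014) proved an oracle property for ultra-high dimensional longitudinal data. Klopp and Pensky (2015) obtained minimax estimation rates for independent observations, and Law and Ritov (2021) allowed functional random effects and many visits. See Lu et al. (2026) for a recent penalized procedure. In Gaussian additive models, selection and detection are governed by testing rates, which are faster than estimation rates (Butucea and Stepanova 2017; Kotekal and Gao 2023).

Robust procedures for Model (1) commonly use quantile losses (Wang et al. 2009; Kai et al. 2011), whose target need not be the mean. For heavy-tailed mean regression, Sun et al. (2020) and Lecué and Lerasle (2020) give estimation bounds in sparse linear models. Estimation bounds do not determine how small a function can be selected. The closest results on that question concern robust estimation of $U$-statistics (Joly and Lugosi 2016) and robust testing of a Gaussian mean with identity covariance (Canonne et al. 2023).

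This paper determines how the oracle property depends on heavy tails and on corrupted subjects. Throughout, the number of active covariates is bounded and Conditions C1–C4 of the Appendix hold. The improvements are as follows.

Firstly, finite variance is enough when $\log(p+q)$ is as large as a small multiple of $n$, for any number of visits. Without corruption, the signal strength that we require is of the order that is necessary for Gaussian errors, provided $\log(2p)\asymp\log(2q)$.

Secondly, we allow infinite variance and adversarially corrupted subjects, and prove lower bounds that match under the same proviso, with no logarithmic gap. In the selection threshold, one corrupted subject costs as much as multiplying the number of candidates by $e$. To our knowledge these thresholds are new for $\kappa<2$ and for $n_0>0$.

Thirdly, we give a polynomial-time test for a squared norm whose accuracy is that of a Gaussian quadratic form, although only two moments are used. For score vectors with covariance $\Xi$, a median-of-means $U$-statistic has an error bound of order $D\|\Xi\|_F/n$. Our test reaches $(\sqrt D\|\Xi\|_F+D\|\Xi\|)/n$, and this gain is what makes the threshold sharp.

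Several tools come from earlier work. The combination of blocks, contraction and bounded differences follows Lugosi and Mendelson (2019). Le et al. (2017) used a factorization of Grothendieck–Pietsch type to find a well-behaved submatrix. Filtering of block means is due to Diakonikolas et al. (2020) and Hopkins et al. (2020). Matrices with corrupted rows and columns are filtered by Acharya et al. (2022) and Canonne et al. (2023), and our bookkeeping is the local-ratio method of Bar-Yehuda and Even (1985). The scalar rate $(D/n)^\nu$ is classical; see Devroye et al. (2016). The lower bounds adapt the mixtures of Ingster and Suslina (2003) and the collision idea of Paninski (2008).

Section 2 defines the procedure and states its oracle property. Section 3 describes the filters, Sect. 4 gives the lower bounds, and Sect. 5 discusses the limits of the results. The conditions and proofs are in the Appendix.

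## 2 Variable selection via filtered block estimators

The clean data consist of $n$ independent and identically distributed subjects who follow Model (1). Subject $i$ is seen at times $t_{i1},\dots,t_{in_i}$. Their counting process $N_i$ satisfies $E\,\mathrm dN_i(t)=mf(t)\,\mathrm dt$, where $m$ is a known positive integer and $f$ is bounded above and below. An adversary who has seen all the data may replace the complete records of at most $n_0$ subjects, including their visit times and covariates. We call this a *corruption*.

Write $V=(X^T,Z^T)^T$. Let $S\subset\{1,\dots,p+q\}$ index the covariates with nonzero coefficients, and suppose that $|S|\le s$. We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for norms of functions on $[0,1]$.

Fix $\delta\in(0,1/8]$, and put

$$\nu=1-1/\kappa,\qquad D_0=n_0+\log(1/\delta),\qquad D=D_0+\log(p+q).$$

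The *selection levels* and *estimation levels* are, respectively,

$$\rho_Z=\Big(\frac Dn\Big)^{\nu},\qquad \rho_X=\rho_Z+\Big(\frac{\sqrt D}{nm}\Big)^{2r\nu/(2r+\nu)},\tag{2}$$

$$\bar\rho_Z=\Big(\frac{D_0}n\Big)^{\nu},\qquad \bar\rho_X=\bar\rho_Z+(nm)^{-r\nu/(r+\nu)}.\tag{3}$$

A covariate uses the level with subscript $X$ or $Z$ according to its type. Working *at level $\rho$* means taking

$$K=\lceil\rho^{-1/r}\rceil,\qquad \tau=\rho^{-1/(\kappa-1)},\qquad \lambda=C_2\rho^2.\tag{4}$$

Here $C_2$, and $C_1$ below, are tuning constants.

Let $B(t)$ be the vector of B-splines of degree $\lceil r\rceil$ on $K$ equal intervals, multiplied by $\sqrt K$. For a set $A$ of covariates, let $U_A(t)$ stack the vectors $X_k(t)B(t)$ and the scalars $Z_l(t)$ that belong to $A$. Each coordinate of $U_A$ has the form $\phi(t)V_g(t)$, where $\phi$ is a B-spline or the constant 1. Define

$$G_i=\frac1m\int U_{A,i}U_{A,i}^T\,\mathrm dN_i,\qquad (c_i)_{\phi,g}=\frac1m\int\phi\,T_\tau(V_{ig}Y_i)\,\mathrm dN_i,$$

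where $T_\tau(x)=\max\{-\tau,\min(x,\tau)\}$.

Split the subjects, in a fixed order, into $2J$ blocks of size $n_*=\lfloor n/(2J)\rfloor$. A bar with subscript $a$ denotes an average over block $a$. The *block estimator* is $\hat b_a=\bar G_a^{-1}\bar c_a$, or zero if $\bar G_a$ is singular. Its subvector for covariate $g$ is $\hat b_{a,g}$.

To test a covariate $g\in A$, take $J=\lceil C_1D\rceil$, work at the selection level of $g$, and form the matrix

$$H=\big(\langle\hat b_{a,g},\hat b_{J+a',g}\rangle\big)_{1\le a,a'\le J}.\tag{5}$$

The first filter of Sect. 3 decides from $H$ whether $g$ is *significant in $A$*.

Call a set $A$ with $|A|\le s$ *adequate* if, for every $A'$ with $|A'|\le s$, no $g\in A'\setminus A$ is significant in $A\cup A'$. The selected model $\hat S$ is an adequate set of smallest size, or the empty set if there is none.

To estimate the coefficient of $g\in\hat S$, take $A=\hat S$ and $J=\lceil C_1D_0\rceil$, and work at the estimation level of $g$. Apply the second filter of Sect. 3 to $\hat b_{1,g},\dots,\hat b_{2J,g}$. The output is $\hat\beta_l$, or a vector $\hat\gamma_k$ that gives $\hat\theta_k=B^T\hat\gamma_k$. All other coefficients are estimated by zero. The superscript $o$ marks the oracle versions, computed with $S$ in place of $\hat S$.

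Theorems 1 and 2 hold for suitable positive constants $C_1,C_2,C_3,c_0$, which depend only on $r,\kappa,s$ and the constant $L$ of Conditions C1–C4. We begin with the rates.

**Theorem 1** *Suppose that Conditions C1–C4 hold and $D_0\le c_0n$. Then, with probability at least $1-\delta$, for every corruption,*

(i) $\|\hat\beta^o-\beta\|\le C_3\bar\rho_Z$,

(ii) $\|\hat\theta_k^o-\theta_k\|_2\le C_3\bar\rho_X$, $\quad k=1,\dots,p$.

The next theorem is the main result. It shows when these oracle estimators are the ones actually computed.

**Theorem 2** *Suppose that Conditions C1–C4 hold and $D\le c_0n$. Then, with probability at least $1-\delta$, the following statements hold for every corruption.*

(i) *We have $|\hat S|\le|S|$. Moreover, $\hat S$ contains every $Z_l$ with $|\beta_l|\ge C_3\rho_Z$ and every $X_k$ with $\|\theta_k\|_2\ge C_3\rho_X$.*

(ii) *If all nonzero coefficients satisfy these inequalities, then $\hat S=S$, and hence $\hat\beta=\hat\beta^o$ and $\hat\theta=\hat\theta^o$.*

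For the limit law, let $\kappa=2$. Refit the model $\hat S$ on $\lceil\log n\rceil$ blocks of equal size, with $K=\lceil n^{3/10}\rceil$ and $\tau=\infty$. Let $\tilde\beta_l$ be the mean of the block estimates of $\beta_l$ after the $n_0$ largest and the $n_0$ smallest are discarded. A star marks the active components. Put

$$\mu(t)=\{EX^*(t)X^*(t)^T\}^{-1}EX^*(t)Z^*(t)^T,\qquad \check Z(t)=Z^*(t)-\mu(t)^TX^*(t),$$

$$\Gamma=\int E\{\check Z(t)\check Z(t)^T\}f(t)\,\mathrm dt,\qquad \Psi_i=\frac1m\Gamma^{-1}\int\check Z_i(t)\epsilon_i(t)\,\mathrm dN_i(t).$$

**Theorem 3** *Suppose that the assumptions of Theorem 2(ii) hold with $\kappa=2$, bounded $n_0$, and $\delta\to0$. Suppose also that $\mu$ and $\Gamma$ do not depend on $n$, that $\|\Psi_1\|^2$ is uniformly integrable, and that $\operatorname{Cov}(\Psi_1)\to\Sigma$. Then, under any sequence of corruptions,*

$$\sqrt n(\tilde\beta^*-\beta^*)\xrightarrow{\mathcal L}N(0,\Sigma).$$

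**Remark 1** The additional assumptions of Theorem 3 are automatic if the law of $(X^*,Z^*,\epsilon,N)$ does not depend on $n$. In that case $\Sigma$ is the sandwich matrix of Zhao and Xue (2012). Taking $\kappa=2$, $m=1$, $n_0=0$, $\delta=1/n$ and fixed $p,q$ gives their three conclusions for the present estimators. Their argument needs the nonzero functions to be much larger than $n^{-r/(2r+1)}$. Theorem 2 needs only the order $(\sqrt{\log n}/n)^{2r/(4r+1)}$.

## 3 Algorithm

Both filters give each index a credit of 1. To *charge* nonnegative scores $(x_a)$ is to subtract $yx_a$ from the credit of each remaining index $a$. Here $y$ is the smallest positive number that exhausts some credit. Indices whose credit is exhausted are deleted.

The first filter takes the matrix $H$. Its $J$ rows and $J$ columns are separate indices.

*Step 1.* If the remaining submatrix is empty or has operator norm at most $\lambda J$, go to Step 3.

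*Step 2.* Compute a leading pair $(u,v)$ of unit singular vectors. Charge the scores $u_a^2$ to the rows and $v_{a'}^2$ to the columns, and return to Step 1.

*Step 3.* Declare significance if more than $J/2$ indices have been deleted in total.

The second filter takes vectors $z_1,\dots,z_{2J}$.

*Step 1.* Compute the mean $\bar z$ of the remaining vectors. Compute the largest eigenvalue $\Lambda$ of $\sum_a(z_a-\bar z)(z_a-\bar z)^T$, summed over these vectors, and a unit eigenvector $v$ for it.

*Step 2.* If $\Lambda\le\lambda J$, output $\bar z$. Otherwise charge the scores $\langle v,z_a-\bar z\rangle^2/\Lambda$ and return to Step 1. If no vector remains, output zero.

Every pass deletes an index, so each filter makes at most $2J$ passes. Selection uses $O\{(p+q)^{2s}\}$ tests. The whole procedure therefore runs in polynomial time for fixed $s$.

## 4 Optimality results

The lower bounds hold already for independent Rademacher covariates and $m$ independent uniform visit times per subject. A *model* below means a law of this kind that satisfies Conditions C1–C4.

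**Theorem 4** *Let $p,q,s\ge1$ and $L\ge4$. There is a constant $c>0$, depending only on $r$ and $\kappa$, with the following properties.*

(i) *Let $n_0<n$. For every estimator, even one that is told $S$, there are a model and a corruption such that*

$$\|\hat\beta-\beta\|\ge c\{(n_0+1)/n\}^\nu$$

*with probability at least $1/4$. The same is true of the event*

$$\|\hat\theta_1-\theta_1\|_2\ge c\big[\{(n_0+1)/n\}^\nu+(nm)^{-r\nu/(r+\nu)}\big].$$

(ii) *Define $\rho_X'$ by (2) with $D$ replaced by $D_X=n_0+\log(p/\delta)$, and suppose that $D_X\le n$. For every selector there are a model and a corruption with $P(\hat S\ne S)>\delta$, although $\beta=0$ and every nonzero $\theta_k$ has $\|\theta_k\|_2\ge c\rho_X'$. The analogous statement holds for $\beta$, with $\rho_Z'=(D_Z/n)^\nu$ and $D_Z=n_0+\log(q/\delta)\le n$. If $\kappa=2$ and $n_0=0$, the errors can be taken Gaussian.*

**Remark 2** Theorem 1 is therefore rate optimal for fixed $\delta$. Theorem 2 is rate optimal jointly in $n,m,p,q,n_0$ and $\delta$ whenever $\log(2p)\asymp\log(2q)$. Part (i) also shows that a uniform root-$n$ rate is impossible if $\kappa<2$ or $n_0\to\infty$. This explains the restrictions in Theorem 3.

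**Remark 3** Corruption affects selection much earlier than estimation. Take $\kappa=2$, $m=1$, and fixed $p,q,\delta$. The minimax rate for $\theta$ is unchanged until $n_0$ reaches $n^{1/(2r+1)}$. Throughout that range the selection threshold is of order $(\sqrt{n_0+1}/n)^{2r/(4r+1)}$, so it deteriorates as soon as $n_0$ diverges. It meets the estimation rate at the end of the range.

## 5 Conclusion and discussion

We have extended the oracle property for Model (1) to diverging dimensions, diverging numbers of visits, errors with at most two moments, and adversarially corrupted subjects. The rates and, for comparable $\log(2p)$ and $\log(2q)$, the signal thresholds are optimal up to constants.

Several restrictions remain. The number of active covariates is bounded, and the search over submodels is expensive when $p+q$ is large. The tuning uses $r,\kappa,s,L,m$ and an upper bound on $n_0$. The constants have not been optimized, and no simulations are reported. The fourth moments in C3 and the joint eigenvalue bound in C4 go beyond the covariate conditions written in Zhao and Xue (2012). Finally, when more than two moments are available, our upper bounds remain valid but we do not claim that their dependence on $n_0$ is sharp.

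## Appendix: Proof of Theorems

The numbers $r\ge2$, $\kappa\in(1,2]$, $s$ and $L$ are fixed. Everything else may depend on $n$. The letter $C$ denotes constants that depend only on these numbers and on the tuning constants already chosen.

**C1** At most $s$ coefficients are nonzero, and $|\beta_l|\le L$. The derivatives of $\theta_k$ of orders $0,\dots,\lceil r\rceil-1$ are bounded by $L$. The last of them is Hölder continuous with exponent $r-\lceil r\rceil+1$ and constant $L$.

**C2** We have $1/L\le f\le L$, and one of the following holds:

(a) $m=1$ and $n_i\le L$;

(b) the ordered pairs of distinct visits of a subject have an intensity on $[0,1]^2$ bounded by $Lm^2$.

**C3** Given $N_i$, the covariates and error at a visit at time $t$ have a law that depends only on $t$, denoted that of $(V(t),\epsilon(t))$. For all $t$ and $g$,

$$E\{V_g(t)\epsilon(t)\}=0,\qquad E|V_g(t)\epsilon(t)|^\kappa\le L,\qquad EV_g(t)^4\le L.$$

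**C4** For every $t$, each principal submatrix of $EV(t)V(t)^T$ of order at most $2s$ has smallest eigenvalue at least $1/L$.

Case (a) of C2 is the sampling scheme of Zhao and Xue (2012). Case (b) includes Poisson visits and $m$ independent visits. Nothing is assumed about the dependence between measurements at different visits.

We use the following facts about B-splines (Schumaker 1981, Chaps. 4 and 6). Each $B_j$ takes values in $[0,\sqrt K]$, has a support of length at most $C/K$, and overlaps at most $C$ others. Also $\|B^T\gamma\|_2\asymp\|\gamma\|$. Under C1 there are vectors $\gamma_{k0}$, zero for inactive $k$, such that $\|\theta_k-B^T\gamma_{k0}\|_\infty\le CK^{-r}$. For $A\supset S$, let $b_0$ stack the $\gamma_{k0}$ and $\beta_l$ that belong to $A$.

We also use Grothendieck's factorization (Pisier 2012; Tropp 2009). For a real matrix $Q$, put $\|Q\|_{\infty\to1}=\max x^TQy$, where the entries of $x$ and $y$ range over $[-1,1]$. Then $Q=\Delta_1Q'\Delta_2$, where $\Delta_1,\Delta_2$ are nonnegative diagonal matrices of unit Frobenius norm and $\|Q'\|\le2\|Q\|_{\infty\to1}$. Removing the indices whose squared diagonal entry exceeds $1/w$ gives the following consequence.

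**(G)** For every $w>0$, one can remove at most $w$ rows and at most $w$ columns of $Q$ so that the remainder has operator norm at most $2\|Q\|_{\infty\to1}/w$.

Lemmas 1 and 3 concern the clean data.

**Lemma 1** *Let $S\subset A$, $|A|\le2s$, $K\ge1$ and $\tau\ge1$, and put $\sigma^2=\tau^{2-\kappa}$. If $\kappa=2$, we allow $\tau=\infty$ with $\sigma=1$. Define*

$$G=EG_i,\qquad \eta_i=c_i-G_ib_0,\qquad b^\dagger=b_0+G^{-1}E\eta_i,\qquad \xi_i=G^{-1}(\eta_i-E\eta_i).$$

*Then the eigenvalues of $G$ lie in $[1/C,C]$, and*

$$\|b^\dagger-b_0\|\le C(K^{-r}+\tau^{1-\kappa}),\qquad E\|G_i\|_F^2\le CK^2.\tag{6}$$

*The covariance matrix $\Xi$ of $\xi_i$ satisfies*

$$\|\Xi\|\le C\sigma^2,\qquad \operatorname{tr}\Xi\le C\sigma^2(1+K/m),\qquad \|\Xi\|_F\le C\sigma^2(1+\sqrt K/m).\tag{7}$$

*Whenever $\bar G_a$ is invertible,*

$$\hat b_a=b^\dagger+\bar\xi_a+R_a,\qquad R_a=-\bar G_a^{-1}(\bar G_a-G)(b^\dagger-b_0+\bar\xi_a).\tag{8}$$

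*Proof* The eigenvalue bounds follow from C2–C4 and $\|B^T\gamma\|_2\asymp\|\gamma\|$. Identity (8) follows from $\hat b_a-b_0=\bar G_a^{-1}\bar\eta_a$.

For nonnegative functions $\phi,\phi'$, put

$$M(\phi,\phi')=m^{-2}E\Big(\int\phi\,\mathrm dN\int\phi'\,\mathrm dN\Big).$$

In both cases of C2,

$$M(\phi,\phi)\le C(\|\phi\|_1^2+\|\phi\|_2^2/m).\tag{9}$$

In case (a) this is the Cauchy–Schwarz inequality. In case (b) it follows from the stronger bound

$$M(\phi,\phi')\le L\|\phi\|_1\|\phi'\|_1+\frac Lm\int\phi\phi'.\tag{10}$$

Let $\chi(t),\chi'(t)$ be functions of $(t,V(t),\epsilon(t))$ whose second moments are at most $w$ for all $t$. Conditioning on $N$ and using C3 gives

$$m^{-2}\Big|E\Big(\int\phi\chi\,\mathrm dN\int\phi'\chi'\,\mathrm dN\Big)\Big|\le wM(\phi,\phi').\tag{11}$$

The matrix $G_i$ has $O(K)$ entries that are not identically zero. By (9) and (11), each has second moment $O(K)$. This proves the second bound in (6).

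The $(\phi,g)$ coordinate of $\eta_i$ is $m^{-1}\int\phi\chi_g\,\mathrm dN_i$, where

$$\chi_g=T_\tau(V_gY)-V_gU_A^Tb_0.$$

By C1 and C3, $E|V_gY|^\kappa\le C$. Hence

$$E\chi_g(t)^2\le C\sigma^2,\qquad |E\chi_g(t)|\le C(\tau^{1-\kappa}+K^{-r}).$$

The sum of $\|\phi\|_1^2$ over the coordinates of $U_A$ is bounded, so the first bound in (6) follows.

Now regard $M$ as a matrix indexed by these coordinates. By (9), $\|M\|\le C$ and $\operatorname{tr}M\le C(1+K/m)$. Moreover,

$$\|M\|_F\le C(1+\sqrt K/m).$$

In case (a) this follows from $\|M\|\le C$ and $m=1$. In case (b), (10) bounds $M$ entrywise by the sum of two matrices. The first has rank one and bounded norm. The second has order $O(K)$ and operator norm $O(1/m)$.

By (11), the entries of $E\eta_i\eta_i^T$ are bounded in absolute value by those of $C\sigma^2M$. Such a bound passes to the operator norm, the trace and the Frobenius norm. Since $\operatorname{Cov}(\eta_i)\preceq E\eta_i\eta_i^T$ and $\|G^{-1}\|\le C$, we obtain (7). □

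**Lemma 2** *Let $\zeta_1,\dots,\zeta_J,\zeta_1',\dots,\zeta_J'$ be independent and identically distributed centred vectors with covariance $\Omega$. Then*

$$E\max_{x\in[-1,1]^J}\Big\|\sum_ax_a\zeta_a\Big\|\le J\|\Omega\|^{1/2}+4(J\operatorname{tr}\Omega)^{1/2},\tag{12}$$

$$E\big\|(\langle\zeta_a,\zeta'_{a'}\rangle)_{a,a'}\big\|_{\infty\to1}\le J^2\|\Omega\|+8J^{3/2}\|\Omega\|_F.\tag{13}$$

*Proof* Let $\varepsilon_a$ be independent Rademacher signs, and put $W=\sum_a\varepsilon_a\zeta_a'$. For a bounded set $\mathcal V$, symmetrization and the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) give

$$E\sup_{v\in\mathcal V}\sum_a|\langle v,\zeta_a'\rangle|\le J\sup_{v\in\mathcal V}\|\Omega^{1/2}v\|+4E\sup_{v\in\mathcal V}|\langle v,W\rangle|.\tag{14}$$

Taking $\mathcal V$ to be the unit ball proves (12).

For (13), condition on $\zeta_1,\dots,\zeta_J$ and take

$$\mathcal V=\Big\{\sum_ax_a\zeta_a:x\in[-1,1]^J\Big\}.$$

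The vectors $\Omega^{1/2}\zeta_a$ have covariance $\Omega^2$. By (12), the first term on the right of (14) therefore has expectation at most $J^2\|\Omega\|+4J^{3/2}\|\Omega\|_F$. The second term has expectation

$$4\sum_aE|\langle\zeta_a,W\rangle|\le4J^{3/2}\|\Omega\|_F.$$

Adding these bounds proves (13). □

**Lemma 3** *Fix $C_1\ge20$, and let $c_0$ be small enough. Let $S\subset A$, $|A|\le2s$ and $g\in A$. For some constant $C_4$ that does not depend on $C_2$, each of the following statements holds with probability at least $1-e^{-J/3600}$.*

(i) *Under the selection tuning, with $D\le c_0n$, one can remove at most $J/20$ blocks so that the remaining rows and columns satisfy*

$$\big\|H-\|b_g^\dagger\|^2\mathbf 1\mathbf 1^T\big\|\le C_4J(\rho^2+\rho\|b_g^\dagger\|).$$

(ii) *Under the estimation tuning, with $D_0\le c_0n$, one can remove at most $J/20$ blocks so that the remaining ones satisfy*

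$$\Big\|\sum_a(\hat b_{a,g}-b_{0,g})(\hat b_{a,g}-b_{0,g})^T\Big\|\le C_4J\rho^2.$$

*Proof* All levels tend to zero with $c_0$. By (4) and $r\ge2$,

$$\sigma^2=\rho^{2-1/\nu}\ge1,\qquad K\le2\rho^{-1/2},\qquad \|b^\dagger-b_0\|\le C\rho.$$

Under either tuning, $1/n_*\le4J/n\le C\rho^{1/\nu}$, and so $\sigma^2/n_*\le C\rho^2$.

Let $\zeta_a$ be the subvector of $\bar\xi_a$ for covariate $g$, and let $\Omega$ be its covariance. We claim that

$$\|\Omega\|\le C\rho^2,\qquad \|\Omega\|_F\le C\sqrt J\rho^2\ \text{ in (i)},\qquad \operatorname{tr}\Omega\le CJ\rho^2\ \text{ in (ii)}.\tag{15}$$

The first bound follows from (7). If $g$ is a $Z$-covariate, then $\Omega$ is a scalar and the other two are immediate. If $g$ is an $X$-covariate, they follow from (7) because (2) and (3) give, respectively,

$$\frac{\sigma^2\sqrt{JK}}{nm}\le C\rho^2,\qquad \frac{\sigma^2K}{nm}\le C\rho^2.$$

Put $e_0=1/120$. We first show that, with probability at least $1-e_0$, it suffices to remove $2e_0J$ blocks.

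Call block $a$ *regular* if

$$\|\bar G_a-G\|\le CK\rho,\qquad \|\bar\xi_a\|\le C\sqrt K\rho,\qquad |\langle b_g^\dagger,\zeta_a\rangle|\le C\rho\|b_g^\dagger\|.$$

By Lemma 1 and Chebyshev's inequality, $C$ can be chosen so that a block is irregular with probability at most $e_0^2/4$. Thus, with probability at least $1-e_0/2$, at most $e_0J$ blocks are irregular. Remove them.

Since $K\rho\le2\sqrt\rho$ is small, a regular block has $\|\bar G_a^{-1}\|\le C$. By (8) it satisfies

$$\|\zeta_a\|\le C\rho^{3/4},\qquad \|R_a\|\le CK^{3/2}\rho^2\le C\rho^{5/4}.\tag{16}$$

For (i), combine (13), (15) and Markov's inequality. With probability at least $1-e_0/2$, the matrix $Q=(\langle\zeta_a,\zeta_{J+a'}\rangle)$ satisfies $\|Q\|_{\infty\to1}\le CJ^2\rho^2$. By (G) with $w=e_0J/2$, removing at most $e_0J$ further blocks leaves a submatrix of $Q$ of norm at most $CJ\rho^2$. For two regular blocks, (8) and (16) give

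$$\big|H_{aa'}-\|b_g^\dagger\|^2-Q_{aa'}\big|\le C(\rho^2+\rho\|b_g^\dagger\|).$$

A matrix with at most $J$ rows and columns has norm at most $J$ times its largest absolute entry. This gives the inequality in (i).

For (ii), let $Q$ be the Gram matrix of $\zeta_1,\dots,\zeta_{2J}$, so that

$$\|Q\|_{\infty\to1}=\max_{x\in[-1,1]^{2J}}\Big\|\sum_ax_a\zeta_a\Big\|^2.$$

By (12) and (15), this is at most $CJ^2\rho^2$ with probability at least $1-e_0/2$. Apply (G) with $w=e_0J/2$, and remove a block if either its row or its column is removed. The remaining blocks satisfy $\|\sum_a\zeta_a\zeta_a^T\|\le CJ\rho^2$. For regular blocks, $\|\hat b_{a,g}-b_{0,g}-\zeta_a\|\le C\rho$, which gives the inequality in (ii).

It remains to raise the probability. For either inequality, let $F$ be the smallest number of blocks whose removal makes it true. We have shown that

$$EF\le2e_0J+e_0\cdot2J=4e_0J.$$

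Both inequalities remain true when further blocks are removed. Hence changing the data of one block changes $F$ by at most 1. The $2J$ blocks are independent, so the bounded differences inequality (McDiarmid 1989) gives

$$P(F>6e_0J)\le\exp\{-2(2e_0J)^2/(2J)\}=e^{-J/3600}.$$

Since $6e_0J=J/20$, the proof is complete. □

**Lemma 4** *Let $\mathcal B$ be a set of at most $J/10$ indices, called bad.*

(i) *If $H$ has norm at most $\lambda J/4$ after the bad rows and columns are removed, then the first filter does not declare significance.*

(ii) *If $\|\sum_{a\notin\mathcal B}(z_a-z_0)(z_a-z_0)^T\|\le\lambda J/4$, then the output of the second filter is within $\sqrt\lambda$ of $z_0$.*

*Proof* (i) Consider a pass with leading singular value $\Lambda>\lambda J$. Let $x$ and $x'$ be the norms of $u$ and $v$ on the bad indices. Restrict the equation $\Lambda u=Hv$, for the current submatrix, to the good rows. This gives

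$$\Lambda\sqrt{1-x^2}\le\Lambda/4+\Lambda x'.$$

Hence $1\le x^2+2x'^2+1/8$, and so $x^2+x'^2\ge7/16$.

The scores sum to 2, so at least $7/32$ of every charge falls on bad indices. Their total credit is at most $J/10$. Therefore at most $(32/7)(J/10)<J/2$ indices are deleted.

(ii) We show by induction that at least half of every charge falls on bad indices. As long as this has been so, at most $J/5$ indices have been deleted. The set $\mathcal G$ of remaining good indices then has at least $J$ elements.

Let $\bar z_{\mathcal G}$ be their mean. The remaining vectors $z_a-\bar z$ sum to zero, so

$$|\mathcal G|(\bar z_{\mathcal G}-\bar z)=-\sum_{a\ \text{remaining, bad}}(z_a-\bar z).$$

By the Cauchy–Schwarz inequality,

$$|\mathcal G|\,\|\bar z_{\mathcal G}-\bar z\|^2\le|\mathcal B|\Lambda/|\mathcal G|\le\Lambda/10.\tag{17}$$

If $\Lambda>\lambda J$, it follows that

$$\sum_{a\in\mathcal G}\langle v,z_a-\bar z\rangle^2\le\sum_{a\in\mathcal G}\langle v,z_a-z_0\rangle^2+|\mathcal G|\,\|\bar z_{\mathcal G}-\bar z\|^2\le\frac\Lambda4+\frac\Lambda{10}.$$

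The scores sum to 1, so this completes the induction.

At termination, (17) gives $\|\bar z-\bar z_{\mathcal G}\|\le\sqrt{\lambda/10}$. The hypothesis gives $\|\bar z_{\mathcal G}-z_0\|\le\sqrt\lambda/2$. The sum of these bounds is less than $\sqrt\lambda$. □

*Proof of Theorem 1* Choose $C_1\ge20$ so large that $se^{-J/3600}\le\delta$. With probability at least $1-\delta$, Lemma 3(ii) then holds for $A=S$ and all $g\in S$. This event depends only on the clean data.

Any corruption changes at most $n_0\le J/20$ blocks. Call a block bad if it is corrupted or is removed in Lemma 3(ii). If $C_2\ge4C_4$, Lemma 4(ii) applies with $z_0=b_{0,g}$. The output is therefore within $\sqrt{C_2}\,\rho$ of $b_{0,g}$.

This proves part (i). Part (ii) follows from

$$\|\hat\theta_k^o-\theta_k\|_2\le C\|\hat\gamma_k^o-\gamma_{k0}\|+CK^{-r}.$$

The inactive coefficients are estimated without error. □

*Proof of Theorem 2* There are at most $2s(p+q+1)^{2s}$ pairs $(A,g)$ with $S\subset A$, $|A|\le2s$ and $g\in A$. If $C_1$ is large enough in terms of $s$, Lemma 3(i) holds for all of them with probability at least $1-\delta$. Work on this event and fix any corruption. For each pair, define the bad blocks as in the previous proof. There are at most $J/10$ of them.

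Suppose that $g\notin S$. Then $b_{0,g}=0$, so $\|b_g^\dagger\|\le C\rho$. The good submatrix of $H$ has norm at most $C'J\rho^2$, where $C'$ does not depend on $C_2$. Take $C_2\ge4C'$. By Lemma 4(i), $g$ is not significant in $A$.

Conversely, suppose that $g\in A$ is not significant. The filter then leaves at least $J/2$ rows and $J/2$ columns, which form a matrix of norm at most $\lambda J$. At least $0.4J$ of these rows and $0.4J$ of these columns are good. Restricting to them and using Lemma 3(i), we obtain

$$0.4J\|b_g^\dagger\|^2\le C_2J\rho^2+C_4J(\rho^2+\rho\|b_g^\dagger\|).$$

Thus $\|b_g^\dagger\|\le C\rho$. By (6) and spline approximation, the true coefficient of $g$ has norm at most $C\rho$. Choose $C_3$ larger than this constant. Every covariate that meets its threshold is then significant in every $A\supset S$ with $|A|\le2s$.

The first conclusion shows that $S$ is adequate, so $|\hat S|\le|S|$. If $\hat S$ omitted a covariate that meets its threshold, that covariate would be significant in $\hat S\cup S$. This would contradict the adequacy of $\hat S$. Part (i) follows, and part (ii) is immediate. □

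*Proof of Theorem 3* By Theorem 2 we may take $A=S$. In this proof, $J=\lceil\log n\rceil$ is the number of blocks and $n_*=\lfloor n/J\rfloor$.

Consider the clean data first. Lemma 1 gives $\|b^\dagger-b_0\|=O(n^{-3/5})$. Bounding maxima by sums, it also gives

$$\max_a\|\bar G_a-G\|=O_p(JK/\sqrt n)=o_p(1),\qquad \max_a\|\bar\xi_a\|=O_p(J\sqrt{K/n}).$$

Hence, by (8),

$$\max_a\|R_a\|=O_p(J^2n^{-11/20})=o_p(n^{-1/2}).$$

Fix an active constant coefficient $\beta_l$. Let $\psi$ be its coordinate in $\Gamma^{-1}\check Z$, and let $\psi_K$ be its coordinate in $G^{-1}U_S$. We have $E\check Z(t)X^*(t)^T=0$ for every $t$, and $\int E(\check ZZ^{*T})f=\Gamma$. Therefore $\psi_K$ is the projection of $\psi$ on the span of the coordinates of $U_S$, for the inner product $\int E(\cdot\,\cdot)f\,\mathrm dt$.

The function $\mu$ is bounded and fixed, so splines approximate it in $L_2$. Thus $\psi-\psi_K\to0$ in the norm of this inner product. By C2 and C4,

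$$\psi-\psi_K=\sum_{g\in S}\phi_gV_g,\qquad \sum_g\|\phi_g\|_2^2\to0,$$

with deterministic functions $\phi_g$.

Since $\tau=\infty$,

$$\eta_i=\frac1m\int U_{S,i}\Big\{\epsilon_i+\sum_kX_{ik}(\theta_k-B^T\gamma_{k0})\Big\}\mathrm dN_i.$$

By (9) and (11), the $\beta_l$ coordinate of $\xi_i$ is therefore $\Psi_{il}+\Delta_i$, where $E\Delta_i=0$ and $E\Delta_i^2\to0$. The error $x_a$ of the clean block estimate of $\beta_l$ consequently satisfies, uniformly in $a$,

$$x_a=\bar\Psi_{a,l}+\bar\Delta_a+o_p(n^{-1/2}).\tag{18}$$

We claim that $\max_a|x_a|=o_p(J/\sqrt n)$. For $\bar\Delta_a$ this follows from $E\sum_a\bar\Delta_a^2=o(J^2/n)$.

For $\bar\Psi_{a,l}$, split $\Psi_{il}$ into a centred part truncated at a fixed height and a remainder. Fourth moments show that the first part contributes $O_p(J^{1/4}n_*^{-1/2})$ to the maximum. The second contributes at most $(J/n_*)^{1/2}$ times its standard deviation, in $L_2$. Uniform integrability makes that standard deviation arbitrarily small. The claim follows.

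After corruption and trimming, every retained error lies between $\min_ax_a$ and $\max_ax_a$. At most $n_0$ retained values are corrupted, and at most $3n_0$ clean values are missing. Hence

$$\Big|(J-2n_0)(\tilde\beta_l-\beta_l)-\sum_ax_a\Big|\le4n_0\max_a|x_a|.$$

Together with (18), this gives

$$\tilde\beta^*-\beta^*=\frac1{Jn_*}\sum_{i\le Jn_*}\Psi_i+o_p(n^{-1/2}).$$

Since $Jn_*/n\to1$, the Lindeberg central limit theorem completes the proof. □

*Proof of Theorem 4* Let all covariates be independent Rademacher variables, constant in time. Give each subject $m$ independent uniform visit times. Fix a covariate $g$, a number $\pi\in(0,1]$ and a function $\omega$ with $|\omega|\le1$. At a visit at time $t$, let

$$P(Y=\pm\pi^{-1/\kappa}\mid V,t)=\frac\pi2\{1\pm\omega(t)V_g\},\qquad P(Y=0\mid V,t)=1-\pi.$$

Then Model (1) holds with the single coefficient $\pi^\nu\omega$, and $E|\epsilon|^\kappa\le4$. We use two designs.

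In *Design I*, $\omega$ is constant. One response is drawn for each subject and repeated at all of its visits.

In *Design II*, the responses at different visits are independent given the covariates and times, and

$$\omega(t)=\sum_{j=1}^K\omega_jh(Kt-j+1).$$

Here $h$ is a fixed nonzero smooth function supported in $(0,1)$, with $0\le h\le1$, and the $\omega_j$ are independent random signs. For a given $\rho\le1$, take

$$K=\lfloor\rho^{-1/r}\rfloor,\qquad \pi=c_1\rho^{1/\nu}.$$

For a small constant $c_1$, Condition C1 holds, and the coefficient has $L_2$ norm $c_1^\nu\|h\|_2\rho$. We call the $K$ intervals *bins*.

*Part (i).* In Design I, take $\omega=\pm1$ and $\pi=(n_0+1)/(16n)$. With probability at least $15/16$, at most $n_0$ subjects have a nonzero response. The adversary then sets these responses to zero. The resulting data carry no information on the sign of $\omega$. For one of the two signs, the estimation error is therefore at least $\pi^\nu$ with probability at least $7/16$. This applies to both types of covariate.

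In Design II, take $\rho=(nm)^{-r\nu/(r+\nu)}$ and use no corruption. The expected number of nonzero responses is $nm\pi\le2c_1K$. For small $c_1$, with probability at least $3/4$, at least half of the bins contain none.

Given the data, reversing all signs in those bins preserves the posterior law of $\omega$. It moves the coefficient by at least $\sqrt2\,\pi^\nu\|h\|_2$. The error is thus at least $\pi^\nu\|h\|_2/\sqrt2$ with probability at least $3/8$, averaged over $\omega$. Using the design that corresponds to the larger term proves (i).

*Part (ii).* We treat $\theta$. The proof for $\beta$ uses only Design I, with $q$ in place of $p$. Choose the design that corresponds to the larger term of $\rho_X'$.

In Design I, take $\omega=1$ and $\pi=c_1D_X/n$. In Design II, take $\rho=\{\sqrt{D_X}/(nm)\}^{2r\nu/(2r+\nu)}$, so that

$$(nm\pi)^2/K\le2c_1^2D_X.\tag{19}$$

Let $P_0$ be the law with $\omega=0$. Let $P_g$ be the law with active covariate $g$, averaged over the random signs. Every nonzero coefficient has norm at least $c\rho_X'$.

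First suppose that $n_0\ge D_X/2$. In Design I, erase every nonzero response, that is, set it to zero. In Design II, erase every nonzero response that shares its bin with another nonzero response.

The erased data have the same law under $P_0$ and $P_1$. Indeed, the times, the covariates and the positions of the nonzero responses have the same law. Each surviving response is alone in its bin, so the surviving signs are conditionally independent and uniform.

The expected number of subjects affected is at most $n\pi$ in Design I and at most $(nm\pi)^2/K$ in Design II. For small $c_1$, both are at most $n_0/8$. The adversary can therefore carry out the erasure with probability at least $7/8$ under either law. Consequently,

$$P_0(\hat S=\emptyset)+P_1(\hat S=\{1\})\le5/4.$$

One of the two error probabilities is at least $3/8>\delta$.

Now suppose that $\log(p/\delta)\ge D_X/2$, and use no corruption. Assume that a selector always errs with probability at most $\delta$. Then some $g\le p$ satisfies

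$$P_0(\hat S=\{g\})\le\delta/p,\qquad P_g(\hat S=\{g\})\ge1/2.$$

The Cauchy–Schwarz inequality and $p/\delta\ge8$ give

$$E_0(\mathrm dP_g/\mathrm dP_0)^2\ge\frac p{4\delta}\ge(p/\delta)^{1/3}\ge e^{D_X/6}.\tag{20}$$

In Design I, the left side is $(1+\pi)^n\le e^{c_1D_X}$. In Design II, with $\omega'$ an independent copy of $\omega$, it is

$$E\Big(1+\pi\int\omega\omega'\Big)^{nm}\le\cosh^K(nm\pi/K)\le\exp\Big\{\frac{(nm\pi)^2}{2K}\Big\}\le e^{c_1^2D_X}.$$

Both bounds contradict (20) when $c_1$ is small.

Finally, let $\kappa=2$ and $n_0=0$. Keep the coefficients $\sqrt\pi\,\omega$, and use standard normal errors. Take them constant within a subject in Design I and independent across visits in Design II. The left side of (20) becomes $e^{n\pi}$ in Design I. In Design II it becomes

$$E\Big(\int e^{\pi\omega\omega'}\Big)^{nm}\le\exp\Big\{nm\pi^2+\frac{(nm\pi)^2}{2K}\Big\}\le e^{3c_1^2D_X},$$

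where we used $e^x\le1+x+x^2$ for $|x|\le1$, the inequality $K\le nm$, and (19). This gives the same contradiction. □
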